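# Personalized Multi-Agent Average-Reward Control: Heterogeneity Costs the Square Root of the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much $K$ agents in different environments gain by learning their optimal policies together. The environments may be arbitrarily far apart, but their transition kernels span an unknown linear space of dimension $p$. With $S$ states, $A$ actions, mixing time $\tau$ and a generative model, an isolated agent needs $\tilde\Theta(SA\tau/\varepsilon^2)$ samples. We prove that, for $p\ge4$, large $SA$ and small $\varepsilon$, giving $\varepsilon$-optimal policies to all but a fraction $\beta$ of the agents takes
$$\tilde\Theta\Big(\frac{SA\tau}{\varepsilon^2}\min\Big\{K,\ p\sqrt\tau+\frac p\beta\Big\}\Big)$$
samples in total. The speedup is therefore not the $K/p$ suggested by counting parameters. In the worst case, collaboration gains only logarithmic factors until $K\approx p\sqrt\tau$, and the speedup is linear beyond that point. The factor $\sqrt\tau$ arises because the cost of borrowing another agent's experience is governed by the fourth moment of the temporal difference. Our algorithm runs in polynomial time and needs no diversity, incoherence or initialization condition.

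## 1 Introduction

A fleet of robots may share a design and still differ in payload, friction or wiring. A few such parameters can change the dynamics completely, so that a good policy for one robot is bad for another. Yet the robots are solving versions of one problem, and training each from scratch seems wasteful. Wang, Yang and Su (2026a) asked whether collaboration is a net gain in this situation. We study the quantitative form of their question.

> *Question: By what factor can collaboration reduce the cost of learning a personalized optimal policy?*

Wang, Yang and Su analyze TD learning for a fixed policy, assuming that the agents' value functions lie in a common low-dimensional subspace. Their experiments also address control, and generate heterogeneity by varying a few parameters of the dynamics or by mirroring the actions. These two kinds of structure differ: a few parameters of the dynamics can produce value functions of exponentially large rank (Proposition 1). We therefore place the shared linear structure on the environments. Our contributions are as follows.

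- We give an algorithm for personalized control whose leading sample cost is $\tilde O(pSA\tau^{3/2}/\varepsilon^2)$ for the whole population. It discovers the shared structure as it goes. Each agent also pays a calibration cost that depends only logarithmically on $S$ and $A$ (Theorem 1).
- We prove that the exponent $3/2$ is necessary. This holds already for $p=4$, with a common reward, and even when the agents' parameters are known (Theorem 2(a)).
- We show that, in large MDPs, not knowing the parameters costs exactly the additional term $p/\beta$ (Theorem 2(b) and Corollary 1).

Our results concern finite MDPs with a generative model. They do not cover the single-trajectory sampling or the function approximation of Wang, Yang and Su, and neither structural assumption implies the other.

## 2 Related Work

**Personalization in heterogeneous environments.** Xiong et al. (2025) and Wang, Yang and Su (2026a,b) give convergence bounds for TD and actor-critic methods with a shared value representation. Labbi, Mangold and Moulines (2026) obtain a speedup for personalized TD when heterogeneity is low. Linear speedups for control are known when the kernel is common, that is, for $p=1$. See Jiao et al. (2026) for average reward, and Woo, Joshi and Chi (2026) for arbitrary personal rewards. The single-agent rate $\tilde\Theta(SA\tau/\varepsilon^2)$ is due to Jin and Sidford (2021) and Wang, Blanchet and Glynn (2024).

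**Linear families of MDPs.** The closest model is that of Modi et al. (2018), where each task is a convex combination of unknown base MDPs with observed coefficients. They prove a polynomial PAC bound for online learning; see also Deng et al. (2024). Brunskill and Li (2013) treat finitely many hidden task types. We allow signed and hidden coefficients. We know of no earlier minimax rate for this model, and of no earlier occurrence of the factor $\sqrt\tau$.

**Techniques.** We build on variance-reduced value iteration (Sidford et al., 2018) and the total variance argument (Azar et al., 2013). We also use optimal design (Kiefer and Wolfowitz, 1960) and the determinant potential (Abbasi-Yadkori et al., 2011). Our outcome-dependent weights are a matrix analogue of multiple importance sampling (Veach and Guibas, 1995). Serving half of the remaining agents in each round comes from Blum et al. (2017). Enlarging a subspace only after a failed check follows Krishnamurthy and Singh (2013) and Balcan et al. (2015).

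## 3 Problem Setup and Preliminaries

**Multi-agent Reinforcement Learning.** A server coordinates $K$ agents with a common set of $S$ states and $A$ actions. Agent $k$ has an unknown kernel $P^k$ and a known reward $R^k(s,a)\in[0,1]$. To draw one *sample*, the server chooses an agent $k$ and a pair $x=(s,a)$ and observes $y\sim P^k(\cdot\mid x)$.

Policies are stationary and deterministic. Every policy mixes within $\tau$ steps (Assumption 1), so it has a well-defined average reward $J^k(\pi)$. Let $J^{k,*}=\max_\pi J^k(\pi)$. An algorithm is **$(\varepsilon,\beta,\delta)$-correct** if, with probability at least $1-\delta$, its policies satisfy $J^k(\hat\pi^k)\ge J^{k,*}-\varepsilon$ for all but at most $\beta K$ agents.

For a function $f$ of the state and $x=(s,a)$, write $\mathrm{sp}(f)=\max f-\min f$ and
$$P^k_xf=\sum_yP^k(y\mid x)f(y),\qquad \mathcal L^kf(x)=P^k_xf-f(s),\qquad \Gamma^kf(x)=P^k_x\big[(f-f(s))^2\big].$$
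The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in all parameters.

**Commonality and Heterogeneity.** We assume that, for some $p\le K$,
$$P^k=\sum_{i=1}^p\omega^k_i\,\Psi_i,\qquad k\in[K],\tag{1}$$
where the signed kernels $\Psi_i$ and the coefficients $\omega^k\in\mathbb R^p$ are unknown. Equivalently, all vectors $(P^k(y\mid x))_{k\in[K]}$ lie in one subspace $\Theta\subseteq\mathbb R^K$ of dimension at most $p$. If the coefficients are known, we say that $\Theta$ is *given*.

Kernels that are affine in $q$ parameters have $p\le q+1$. Adding action-mirrored copies at most doubles $p$. We impose no bound on the coefficients or on the distances between kernels. A shared value subspace cannot in general exploit (1).

**Proposition 1.** *For every $q\ge1$ there are $K=2^q$ agents with a common reward and $p=\tau=q+1$ for which the following holds. Any linear space that approximates all their value functions within $1/4$ in sup norm has dimension at least $3K/4-1$.*

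## 4 Algorithm: Borrow-and-Audit Value Iteration

The agents run value iteration in lockstep and collaborate only through a routine $\mathrm{Backup}(\cdot,\kappa)$. Each agent submits a function $f_k$ with $\mathrm{sp}(f_k)\le1$; a submission of larger span is replaced by $0$. The routine returns an estimate of $\mathcal L^kf_k(x)$ for every $k$ and $x$. We call an estimate **accurate** if its error is at most
$$\kappa\sigma_k(x),\qquad\text{where }\ \sigma_k(x)^2=\Gamma^kf_k(x)+1/\tau.\tag{2}$$

Let $\varepsilon\le1/\tau$ and $c_0=10^{-5}$, and set
$$\kappa_0=\frac{c_0\varepsilon}{\sqrt\tau},\qquad\kappa_1=\frac{c_0}\tau,\qquad\gamma=\frac{32\tau}{32\tau+1},\qquad n=\Big\lceil33\tau\ln\frac{2500}\varepsilon\Big\rceil.$$

**Algorithm 1** (at each agent, with the index $k$ omitted). Start from $h=0$. For $B=2\tau,\tau,\tau/2,\dots$, up to and including the first $B\le\varepsilon\tau$, run the following stage. Return the last $\hat\pi$.

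1. Set $\hat R=R+4\tau\,\mathrm{Backup}\big(h/(4\tau),\kappa_0\big)$ and $v_0\equiv-2B$.
2. For $t=0,\dots,n-1$, set
$$Q_t(s,a)=\hat R(s,a)+v_t(s)+3B\,\mathrm{Backup}\big(v_t/(3B),\kappa_1\big)(s,a),\qquad v_{t+1}(s)=\gamma\max_aQ_t(s,a).$$
3. Choose $\hat\pi(s)\in\arg\max_a\max_{t<n}Q_t(s,a)$ and replace $h$ by $h+v_n$.

Across all calls, the server maintains a working subspace $\hat\Theta\subseteq\mathbb R^K$, initially spanned by the all-ones vector. Let $d=\dim\hat\Theta$. By the Kiefer–Wolfowitz theorem, there are a distribution $\xi$ on $[K]$ and vectors $\varphi_k\in\mathbb R^d$ such that
$$\hat\Theta=\{(\varphi_k^\top w)_{k}:w\in\mathbb R^d\},\qquad\sum_k\xi_k\varphi_k\varphi_k^\top=I,\qquad\max_k\|\varphi_k\|^2\le2d.\tag{3}$$
They can be computed in polynomial time (Lattimore and Szepesvári, 2020, Ch. 21).

Let $C$ be a large universal constant and $\iota=C\ln\frac{2KSA\tau}{\varepsilon\beta\delta}$. Let $D$ be the least positive integer such that
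$$2^D>(1+DK/\zeta^2)^p,\qquad\text{where }\ \zeta=\frac{\kappa_0}{1000D^2\tau}.\tag{4}$$
Then $D=\tilde O(p)$. A call to Backup *visits* the pairs $x$ one at a time and uses fresh samples in every step.

**Algorithm 2** (one visit to $x=(s,a)$). Put $u_k=f_k-f_k(s)$ and $n_1=\lceil Cd\sqrt\tau\,\iota/\kappa^2\rceil$.

1. *Pilot.* Draw $n_1$ copies of $i\sim\xi$, $y\sim P^i(\cdot\mid x)$. Let $\hat q_k$ be the average of $(\varphi_k^\top\varphi_i)\,u_k(y)^2$. Set $\hat\sigma_k^2=\max\{\hat q_k,0\}+\frac3{2\tau}$ and $g_k=u_k/\hat\sigma_k$.

2. *Borrow.* Start from $W=[K]$ and repeat the following round until $W$ is empty. Define
$$\mathbf G(y)=\frac1{|W|}\sum_{k\in W}g_k(y)^2\varphi_k\varphi_k^\top,\qquad\mathbf H(y)=\mathbf G(y)+\sqrt\tau I.$$
Draw $n_1$ copies of $j\sim\mathrm{Unif}(W)$, $y\sim P^j(\cdot\mid x)$, $i\sim\xi$, $y'\sim P^i(\cdot\mid x)$. For each copy and each $k\in W$, compute
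$$Y_k=g_k(y)\,g_j(y)^2\,\varphi_k^\top\mathbf H(y)^{-1}\varphi_j+\sqrt\tau\,g_k(y')\,\varphi_k^\top\mathbf H(y')^{-1}\varphi_i.\tag{5}$$
The $\lceil|W|/2\rceil$ agents with the smallest average of $Y_k^2$ leave $W$. Each receives $\hat m_k=\hat\sigma_k\bar Y_k$, where $\bar Y_k$ is the average of $Y_k$.

3. *Audit.* Choose $m=\lceil2(D+\ln\frac2\delta)/\beta\rceil$ agents uniformly with replacement. Each draws $\lceil C\iota/\kappa^2\rceil$ samples of its own at $x$, and computes the averages $\bar m_k$ of $u_k$ and $\bar\sigma_k^2$ of $u_k^2+1/\tau$. The visit raises an *alarm* if $|\hat m_k-\bar m_k|>\kappa\bar\sigma_k/2$ for some audited agent. If there is no alarm, return $(\hat m_k)_k$.

4. *Calibrate* (only after an alarm). Every agent draws $\lceil C\iota/\zeta^2\rceil$ samples at $x$ and returns its own average of $u_k$. For each $f$ in the set $\mathcal F$ defined below, these samples give an empirical version of $z(f)=(P^k_xf)_k\in\Theta$. Add to $\hat\Theta$ the empirical vector farthest from it in $\ell_\infty$. Abort if this is the $D$-th alarm.

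Each average $\hat q_k$ or $\bar Y_k$ targets $P^k_xg$ for some function $g$, and has mean $\sum_jP^j_x\alpha_j$, where
$$\begin{aligned}\text{for }\hat q_k:&\quad g=u_k^2,&&\alpha_j=\xi_j\,g\,\varphi_k^\top\varphi_j,\\ \text{for }\bar Y_k:&\quad g=g_k,&&\alpha_j=\Big(\tfrac{\mathbf 1\{j\in W\}}{|W|}g_j^2+\sqrt\tau\,\xi_j\Big)\,g\,\varphi_k^\top\mathbf H^{-1}\varphi_j.\end{aligned}\tag{6}$$
The set $\mathcal F$ consists of all nonzero functions $g,\alpha_j$ of the visit, each scaled to sup norm one.

Three components determine the rate.

(A) *Weights that depend on the next state.* A transition that is rare and important for one agent may be frequent for another. Estimator (5) weights the agents separately for each outcome $y$, favoring those to whom $y$ matters.

(B) *Calibration on demand.* The algorithm never tries to recover $\Theta$. It adds only directions whose absence has caused a visible error, so no eigenvalue gap is needed.

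(C) *A discount horizon of order $\tau$.* The horizon does not grow as $\varepsilon\to0$. Each stage needs only one high-precision call.

## 5 Convergence Analysis

Besides (1), we use one assumption.

**Assumption 1 (Uniform ergodicity).** There is an integer $\tau\ge1$ such that, for every agent and every policy, the $\tau$-step state distributions from any two initial states are within $1/2$ in total variation.

### 5.1 Main Convergence Results

**Lemma 1 (Bias and variance of borrowing).** *At any visit, let $\varrho=\max_{f\in\mathcal F}\mathrm{dist}_\infty(z(f),\hat\Theta)$, with $\varrho=0$ if $\mathcal F$ is empty. Every estimate in (6) has bias at most $13d^{3/2}\tau\varrho$ in absolute value. Moreover, every draw in (5) satisfies $|Y_k|\le4d\tau$ and*
$$\frac1{|W|}\sum_{k\in W}Y_k^2\le\frac d{\sqrt\tau}\big(g_j(y)^4+\tau\big).\tag{7}$$

The right side of (7) evaluates agent $j$'s function only at agent $j$'s own transition. Hence we never need the variance of one agent's value function in another agent's environment. After a correct pilot, $g_j$ has second moment at most $1$ and fourth moment at most $\tau$. Borrowing then inflates the variance by $O(d\sqrt\tau)$.

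**Lemma 2 (Few alarms and few mistakes).** *With probability at least $1-\delta$, fewer than $D$ alarms occur, and Backup returns at most $\beta K$ inaccurate estimates during the entire run.*

**Lemma 3 (Contraction per stage).** *Fix an agent and let $h^*$ be its optimal relative value function. Suppose that a stage starts with $\mathrm{sp}(h-h^*)\le B$ and that all of the agent's estimates in this stage are accurate. Then $\mathrm{sp}(h+v_n-h^*)\le B/2$ and $J(\hat\pi)\ge J^*-B/\tau$.*

**Theorem 1 (Upper bound).** *Let $0<\varepsilon\le1/\tau$ and $\beta,\delta\in(0,1)$. Under (1) and Assumption 1, Algorithm 1 is $(\varepsilon,\beta,\delta)$-correct, runs in polynomial time, and draws at most*
$$N=\tilde O\Big(\frac{SA\tau}{\varepsilon^2}\Big(p\sqrt\tau+\frac p\beta\Big)+\frac{Kp^5\tau^3}{\varepsilon^2}\Big)$$
*samples. If $\Theta$ is given, the variant that sets $\hat\Theta=\Theta$ and omits the audits is $(\varepsilon,0,\delta)$-correct with $\tilde O(pSA\tau^{3/2}/\varepsilon^2)$ samples.*

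### 5.2 Optimality

**Theorem 2 (Lower bound).** *There are universal constants $c,\tau_0>0$ such that the following holds. Let $4\le p\le K$, $\tau\ge\tau_0$, $S\ge4\sqrt\tau$, $A\ge2$, $\varepsilon\le c$ and $\beta,\delta\le1/30$. Suppose that an algorithm draws at most $N$ samples and is $(\varepsilon,\beta,\delta)$-correct on all instances that have a common reward and satisfy (1) and Assumption 1.*

*(a) Even if $\Theta$ is given,*
$$N\ge\frac c{\ln\tau}\cdot\frac{SA\tau}{\varepsilon^2}\min\{K,p\sqrt\tau\}.$$

*(b) If $\Theta$ is not given and $\tau\ge\log_2S$, then also*
$$N\ge c\,\frac{SA\tau}{\varepsilon^2}\min\{K,p/\beta\}.$$

**Corollary 1 (Optimal speedup).** *Under the conditions of Theorem 2(b), let $\varepsilon\le1/\tau$ and $SA\ge Kp^4\tau^{3/2}$. The minimax total number of samples is*
$$\tilde\Theta\Big(\frac{SA\tau}{\varepsilon^2}\min\Big\{K,\ p\sqrt\tau+\frac p\beta\Big\}\Big).$$
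*For fixed $\beta>0$, the minimax number of samples drawn by the busiest agent is $1/K$ times this quantity, up to logarithmic factors. The optimal per-agent speedup over isolated learning is therefore $\tilde\Theta\big(\max\{1,K/(p\sqrt\tau)\}\big)$.*

## 6 Conclusion and Discussions

When environments vary along $p\ge4$ directions, about $p\sqrt\tau$ agents are needed before collaboration pays in the worst case. Beyond that point the speedup is linear in large MDPs, however far apart the environments are. The factor $\sqrt\tau$ is the price of interpolating between environments. If the agents form $p$ known groups with identical kernels, pooling within groups and applying Lemma 3 gives speedup $\tilde\Omega(K/p)$.

Several questions remain open. The calibration term is probably not optimal in $p$ or $\tau$. We have not determined the rate for $p\in\{2,3\}$ or for $\varepsilon>1/\tau$. Our server observes sampled transitions, and we have not optimized communication. The analogous rate for agents that must explore along single trajectories is also unknown.

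# Appendices

## A Notations and Preliminaries

**Optimality equation.** Fix an agent. Assumption 1 makes its MDP unichain, so there is a function $h^*$ with $\max_a[R+\mathcal Lh^*](s,a)=J^*$ for all $s$ (Puterman, 1994, §8.4). For a greedy policy $\pi$, the function $h^*$ equals $\sum_{t\ge0}P_\pi^t(R_\pi-J^*)$ up to a constant. Therefore
$$\mathrm{sp}(h^*)\le\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau,\qquad\mathcal Lh^*\le1.\tag{8}$$

**Concentration.** Let $\bar X$ be the average of $r\ge2$ independent copies of a variable with $|X|\le b$. With probability at least $1-4e^{-\iota}$,
$$|\bar X-\mathbb EX|\le C'\big(\sqrt{V\iota/r}+b\iota/r\big),$$
where $C'$ is universal. Here $V$ may be $\mathbb EX^2$ (Bernstein's inequality) or the empirical average of $X^2$ (Maurer and Pontil, 2009, Theorem 4).

Apply this conditionally on the past to each batch, using $\kappa_0\le\kappa\le1/\tau\le\sigma_k$. There are polynomially many averages. For large $C$, a union bound gives an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold at every visit.

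- **(E1)** Each $\hat q_k$ is within $1/(4\tau)$ of its mean. Here $b,V\le2d$ by (3).
- **(E2)** In each round, if the average of $Y_k^2$ is at most $6d\sqrt\tau$, then $\bar Y_k$ is within $\kappa/16$ of its mean. Here $b\le4d\tau$ by Lemma 1.
- **(E3)** In each round with $\mathbb Eg_j(y)^4\le\tau$, the average of $g_j(y)^4$ is at most $2\tau$. Here $b\le\tau^2$ and $V\le\tau^3$.
- **(E4)** Each audited agent has $|\bar m_k-P^k_xu_k|\le\kappa\sigma_k/10$ and $|\bar\sigma_k/\sigma_k-1|\le1/10$. Here $b\le1$ and $V\le\sigma_k^2$, for both $u_k$ and $u_k^2$.
- **(E5)** Each calibration average is within $\zeta$ of its mean.

## B Proof of Lemma 1

We always have $|g_k|\le\sqrt\tau$ and $|\varphi_k^\top\mathbf H^{-1}\varphi_j|\le2d/\sqrt\tau$. These bounds give $|Y_k|\le4d\tau$. They also give, in both lines of (6),
$$\|g\|_\infty+\sum_j\|\alpha_j\|_\infty\le5d\tau.\tag{9}$$

**Variance.** Since $\lambda/(\lambda+\sqrt\tau)^2\le1/(4\sqrt\tau)$ for $\lambda\ge0$, every outcome $y$ and agent $l$ satisfy
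$$\frac1{|W|}\sum_{k\in W}\big(g_k(y)\varphi_k^\top\mathbf H(y)^{-1}\varphi_l\big)^2=\varphi_l^\top\mathbf H(y)^{-1}\mathbf G(y)\mathbf H(y)^{-1}\varphi_l\le\frac d{2\sqrt\tau}.$$
Apply this to both terms of (5) and use $(a+b)^2\le2a^2+2b^2$. This proves (7).

**Bias.** By (3) and the definition of $\mathbf H$, both lines of (6) satisfy
$$\sum_j\alpha_j(y)\varphi_j=g(y)\varphi_k\qquad\text{for every }y.\tag{10}$$
Define $(\Pi z)_j=\varphi_j^\top\sum_i\xi_i\varphi_iz_i$. The map $\Pi$ fixes $\hat\Theta$ pointwise. Also, $\sum_i\xi_i|\varphi_j^\top\varphi_i|\le\|\varphi_j\|\le\sqrt{2d}$ by Cauchy–Schwarz. Hence
$$\|(I-\Pi)z\|_\infty\le(1+\sqrt{2d})\,\mathrm{dist}_\infty(z,\hat\Theta).$$

Put $\nu(y)=\sum_i\xi_i\varphi_iP^i(y\mid x)$, so that $(\Pi z(f))_j=\sum_yf(y)\varphi_j^\top\nu(y)$. Then (10) gives $\sum_j(\Pi z(\alpha_j))_j=(\Pi z(g))_k$. The bias therefore equals
$$\sum_j\big((I-\Pi)z(\alpha_j)\big)_j-\big((I-\Pi)z(g)\big)_k.$$
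By (9), its absolute value is at most $5d\tau(1+\sqrt{2d})\varrho\le13d^{3/2}\tau\varrho$. ∎

## C Proof of Lemma 2

Steps 1 and 2 take place on $\mathcal E$.

**Step 1: small bias prevents an alarm.** Suppose that every estimate in (6) at a visit has bias at most $\kappa/16$ in absolute value. By (E1), $|\hat q_k-P^k_xu_k^2|\le1/(2\tau)$, so $\sigma_k^2\le\hat\sigma_k^2\le2\sigma_k^2$. Thus $P^k_xg_k^2\le1$ and $P^k_xg_k^4\le\tau$ for all $k$.

By (7) and (E3), the empirical second moments of the $Y_k$ average to at most $3d\sqrt\tau$ over $W$. Those of the departing agents are therefore at most $6d\sqrt\tau$. By (E2), every agent obtains
$$|\hat m_k-P^k_xu_k|\le\hat\sigma_k\kappa/8\le\kappa\sigma_k/5.\tag{11}$$
For an audited agent, (E4) now gives $|\hat m_k-\bar m_k|\le0.3\kappa\sigma_k<\kappa\bar\sigma_k/2$. So there is no alarm.

In the other direction, suppose that an audited agent's $\hat m_k$ is inaccurate. Then $|\hat m_k-\bar m_k|>0.9\kappa\sigma_k>\kappa\bar\sigma_k/2$, and there is an alarm.

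**Step 2: each alarm doubles a determinant.** Suppose that an alarm follows $t<D$ earlier ones, so that $d\le D$. Let $z_1,\dots,z_{t+1}\in\Theta\cap[-1,1]^K$ be the true vectors whose empirical versions are selected at these alarms. Step 1 and Lemma 1 give
$$\varrho>\frac{\kappa_0}{208D^{3/2}\tau}>4\sqrt D\,\zeta.$$
By (E5), with $\hat\Theta$ taken before the update,
$$\mathrm{dist}_\infty(z_{t+1},\hat\Theta)\ge\varrho-2\zeta>(\sqrt t+1)\zeta.\tag{12}$$

Let $\Lambda_t=\zeta^2I+\sum_{i\le t}z_iz_i^\top$. Put $c_i=z_i^\top\Lambda_t^{-1}z_{t+1}$ and $w=\zeta\Lambda_t^{-1}z_{t+1}$. Then
$$z_{t+1}=\sum_{i\le t}c_iz_i+\zeta w,\qquad\|c\|^2+\|w\|^2=z_{t+1}^\top\Lambda_t^{-1}z_{t+1}.$$
Each $z_i$ with $i\le t$ is within $\zeta$ of $\hat\Theta$. If the last quantity were at most $1$, the distance in (12) would be at most $(\sqrt t+1)\zeta$. So it exceeds $1$, and $\det\Lambda_{t+1}>2\det\Lambda_t$.

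The $z_i$ span at most $p$ dimensions. Hence $D$ alarms would give $2^D<\det(\Lambda_D/\zeta^2)\le(1+DK/\zeta^2)^p$, contrary to (4).

**Step 3: few mistakes escape.** At a visit, let $b$ be the number of agents whose $\hat m_k$ is inaccurate. Let $\chi=1$ if one of them is audited, and $\chi=0$ otherwise. Given everything before the audit, $\chi=0$ has probability $\theta\le e^{-mb/K}$. Therefore
$$\mathbb E\Big[\exp\Big(\frac{mb(1-\chi)}{2K}\Big)2^{-\chi}\ \Big|\ \text{past}\Big]\le\sqrt\theta+\frac{1-\theta}2\le1.$$
Multiply over all visits and apply Markov's inequality. With probability at least $1-\delta/2$,
$$\frac m{2K}\sum b(1-\chi)\le\sum\chi+\ln\frac2\delta.$$

On $\mathcal E$, $\chi=1$ forces an alarm, so $\sum\chi<D$. By the choice of $m$, $\sum b(1-\chi)\le\beta K$. After an alarm all returned estimates are accurate, since $\zeta\le\kappa/\sqrt\tau$. Thus every inaccurate output is counted in $\sum b(1-\chi)$. ∎

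## D Proof of Lemma 3

We omit the agent index. We first show that a small Bellman residual implies a small distance to $h^*$.

**Lemma 4.** *Let $w\ge0$. If $\min_a\mathcal Lf(s,a)\le w$ and $\max_a\mathcal Lf(s,a)\ge-w$ for every $s$, then $\mathrm{sp}(f)\le8\tau w$.*

*Proof.* We may assume $\max f=-\min f=r>0$. Choose a policy with $\mathcal Lf\ge-w$ on $\{f\ge0\}$ and $\mathcal Lf\le w$ on $\{f<0\}$.

Start at a maximizer of $f$. Stop at time $\tau$ or on entering $\{f<0\}$, whichever comes first. The stopped value of $f$ has mean at least $r-\tau w$, so the chain enters $\{f<0\}$ by time $\tau$ with probability at most $\tau w/r$. Likewise, from a minimizer it enters $\{f\ge0\}$ by time $\tau$ with probability at most $\tau w/r$. Assumption 1 gives $1-2\tau w/r\le1/2$, that is, $r\le4\tau w$. ∎

Put $\eta=B/(2200\tau)$. Every stage has $B\le2\tau$ and $\varepsilon\tau\le\min\{1,2B\}$. Hence $(\varepsilon\tau)^2(1+B)\le6B^2$, and so
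$$24\tau(1+B)\kappa_0^2\le\eta^2.\tag{13}$$

**Step 1: the error in $\hat R$.** By (8), $\mathrm{sp}(h)\le4\tau$ and $\mathcal Lh\le1+B$. With $\bar h=h-\max h\in[-4\tau,0]$,
$$\Gamma h=\mathcal L(\bar h^2)-2\bar h\,\mathcal Lh\le\mathcal L(\bar h^2)+8\tau(1+B).$$
Let $\psi=\kappa_0^2\bar h^2/(2\eta)$. By (13), $0\le\psi\le\eta\tau$. By (2), the AM–GM inequality and (13),
$$|\hat R-R-\mathcal Lh|\le\kappa_0\sqrt{\Gamma h+16\tau}\le\frac\eta2+\frac{\kappa_0^2}{2\eta}(\Gamma h+16\tau)\le\eta+\mathcal L\psi.$$
If $\mathrm{sp}(v_t)\le3B$, the call inside $Q_t$ contributes an error of at most $3\sqrt2B\kappa_1\le\eta$. In that case
$$|Q_t-(R+\mathcal Lh+Pv_t)|\le2\eta+\mathcal L\psi.\tag{14}$$

**Step 2: the exact iteration.** Define $\mathcal Tv(s)=\max_a[R+\mathcal Lh+Pv](s,a)$. This operator is monotone and commutes with adding constants. Shift $h^*$ so that $\Delta=h^*-h$ has $\|\Delta\|_\infty\le B/2$. Then $\mathcal T\Delta=\Delta+J^*$.

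Let $\bar v_0=v_0$ and $\bar v_{t+1}=\gamma\mathcal T\bar v_t$, with limit $v^\circ$. For any constant $c$,
$$\|v-\Delta-c\|_\infty\le B/2\quad\Longrightarrow\quad\|\gamma\mathcal Tv-\Delta-\gamma(c+J^*)\|_\infty\le B/2.$$
By induction, $\mathrm{sp}(\bar v_t)\le2B$ for all $t$, and $\|v^\circ-32\tau J^*\|_\infty\le B$.

It follows that $\mathcal Tv^\circ-v^\circ=v^\circ/(32\tau)$ is within $B/(32\tau)$ of $J^*=\mathcal T\Delta-\Delta$. At each state, the difference of these two residuals lies between $\min_a\mathcal L(v^\circ-\Delta)$ and $\max_a\mathcal L(v^\circ-\Delta)$. Lemma 4 gives
$$\mathrm{sp}(v^\circ-\Delta)\le B/4.\tag{15}$$

**Step 3: the noisy iteration.** Inequality (14) implies
$$\begin{aligned}v_{t+1}+\psi&\le\gamma\mathcal T(v_t+\psi)+(1-\gamma)\psi+2\eta,\\ v_{t+1}-\psi&\ge\gamma\mathcal T(v_t-\psi)-(1-\gamma)\psi-2\eta.\end{aligned}$$
Let $E=\eta\tau+2\eta/(1-\gamma)\le67\eta\tau\le B/32$. Induction gives
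$$\bar v_t-E\le v_t-\psi\le v_t+\psi\le\bar v_t+E.$$
These bounds also ensure $\mathrm{sp}(v_t)\le3B$, so (14) is available at the next step.

By the choice of $n$, $\|\bar v_n-v^\circ\|_\infty\le38\tau\gamma^n\le B/32$. Thus $\|v_n-v^\circ\|_\infty\le B/16$. Together with (15), this gives $\mathrm{sp}(h+v_n-h^*)\le3B/8$.

**Step 4: the policy.** Let $V=\max_{1\le t\le n}v_t$. Since $v_n\ge32\tau J^*-17B/16\ge v_0$, we have $V\ge v_t$ for all $0\le t\le n$. By (14) and the choice of $\hat\pi$,
$$V(s)/\gamma\le[R+\mathcal L(h+\psi)+PV](s,\hat\pi(s))+2\eta.$$
Integrate against the stationary distribution $\mu$ of $\hat\pi$. The $\mathcal L$ term vanishes, and
$$J(\hat\pi)\ge\frac{\mu(V)}{32\tau}-2\eta\ge J^*-\frac{17B}{512\tau}-2\eta\ge J^*-\frac B\tau.\qquad∎$$

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** By Lemma 2, with probability at least $1-\delta$ the algorithm does not abort, and all but $\beta K$ agents receive only accurate estimates. For each such agent, (8) gives the hypothesis of Lemma 3 in the first stage, and the lemma carries it through all later stages. The last stage has $B/\tau\le\varepsilon$.

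Since $d\le D$, steps 1–3 of a visit use $\tilde O((p\sqrt\tau+p/\beta)/\kappa^2)$ samples. Each call makes $SA$ visits. The sum of $\kappa^{-2}$ over all calls is $\tilde O(\tau/\varepsilon^2+\tau^3)=\tilde O(\tau/\varepsilon^2)$. The calibrations use $\tilde O(DK/\zeta^2)=\tilde O(Kp^5\tau^3/\varepsilon^2)$ samples. The computation consists of polynomially many matrix operations and linear programs.

If $\Theta$ is given, then $d\le p$ and $\varrho=0$ at every visit. On $\mathcal E$, inequality (11) holds for all agents throughout, and Lemma 3 applies to each of them. Here we take $\beta=1$ in the definition of $\iota$. ∎

**Corollary 1.** Theorem 2 gives the lower bounds. An isolated agent obtains accurate estimates from $\tilde O(\kappa^{-2})$ samples per pair, as in (E4). By Lemma 3, it needs $\tilde O(SA\tau/\varepsilon^2)$ samples. Use the better of this method and Theorem 1. The condition on $SA$ absorbs the calibration term.

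To balance the load, run Algorithm 1 with $\beta/2$ and let $N$ be its sample bound. After each visit, retire every agent that has drawn more than $2N/(\beta K)$ samples. At most $\beta K/2$ agents retire. Later visits use only the remaining agents and restrict $\hat\Theta$ to their coordinates.

The proof of Lemma 2 still applies. In Step 2, the $z_i$ remain full vectors in $\Theta$, and distances are taken on the remaining coordinates. In Step 3, a smaller population only decreases $\theta$. One visit costs an agent $\tilde O(p^4\tau^3/(\beta\varepsilon^2))$ samples, so no agent draws more than $\tilde O(N/(\beta K))$. ∎

## F Proof of Theorem 2

We use Pinsker's inequality and the chain rule for KL divergence. We also use one calculation. If two outcomes of probabilities $(w,w)$ are changed to $(w+r,w-r)$ with $r\le w/2$, the KL divergence of the original law from the changed one is
$$-w\ln(1-r^2/w^2)\le2r^2/w.\tag{16}$$

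### F.1 Proof of part (a)

**Agents.** Set
$$T=\tau/2,\qquad G=\lfloor p/4\rfloor,\qquad q=\big\lfloor\min\{\sqrt{K/G},\,T^{1/4}\}\big\rfloor,\qquad M=q^2.$$
Divide the agents as evenly as possible into $GM$ known classes $(g,i)$, with *group* $g\in[G]$ and *type* $i\in[q]^2$. Each class has at least $K/(2GM)$ agents.

Let $\rho_{ij}=\|i-j\|^2/(2M)\in[0,1)$ and $\ell=1+\ln q$. At most $8r$ lattice points lie at sup-distance $r$ from $i$. Since $M\le\sqrt T$, for large $\tau_0$ we get
$$\sum_{j\ne i}\frac1{\rho_{ij}}\le16M\ell\le\frac T2.\tag{17}$$

**Environments.** For each type $j$ there are two holding states $(j,+)$ and $(j,-)$, with rewards $1$ and $0$. The other $S_0=S-2M\ge S/2$ states are decision states, with reward $1/2$. A *reset* is a move to a uniformly random decision state.

For every group $g$, decision state $s$ and type $j$, independently draw a label $a^*_{gsj}$. It is $\varnothing$ with probability $1/2$, and a uniform action otherwise. Let $\varepsilon'=360\varepsilon\le1/2$. An agent in class $(g,i)$ moves as follows.

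- From a decision pair $(s,a)$, it enters $(j,\pm)$ with probability
$$w_{ij}\pm\frac{\varepsilon'}{8T}\mathbf 1\{a=a^*_{gsj}\},\qquad\text{where }\ w_{ij}=\frac18\Big(\frac1T+\frac{\rho_{ij}}M\Big).$$
With the remaining probability, which is at least $1/2$, it resets.
- From $(j,\pm)$, it resets with probability $\lambda_{ij}=\frac12(\frac1T+\rho_{ij})$, and otherwise stays.

Every step resets with probability at least $1/\tau$, so Assumption 1 holds. Within a group, every transition probability is a linear combination of $1,i_1,i_2,\|i\|^2$. So (1) holds with a known $\Theta$ of dimension at most $4G\le p$ that does not depend on the labels.

**Good policies identify the labels.** By (17), the expected time between resets is
$$L_i=1+\sum_j\frac{2w_{ij}}{\lambda_{ij}}\le1+\frac12\Big(1+\sum_{j\ne i}\Big(\frac1{T\rho_{ij}}+\frac1M\Big)\Big)\le\frac94,$$
and it does not depend on the policy. The renewal-reward theorem gives
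$$J(\pi)=\frac12+\frac{\varepsilon'}{4L_iS_0}\sum_{s,j}\frac{\mathbf 1\{\pi(s)=a^*_{gsj}\}}{1+T\rho_{ij}}.$$
The term $j=i$ has weight $1$. By (17), the other weights sum to at most $1/2$.

Call $s$ a *miss* if $a^*_{gsi}\ne\varnothing$ and $\pi(s)\ne a^*_{gsi}$. Correcting a miss raises $J$ by at least $\varepsilon'/(18S_0)=20\varepsilon/S_0$. An $\varepsilon$-optimal policy therefore has at most $S_0/20$ misses.

Choose $(g,s,j)$ uniformly, and then a uniform agent of class $(g,j)$. Let $\hat a$ be the action its output policy takes at $s$. Each agent is chosen with probability at most $2/K$, so a miss has probability at most $\delta+2\beta+1/20\le0.15$. Consequently
$$\Pr(\hat a=a^*_{gsj}\mid a^*_{gsj}\ne\varnothing)\ge0.7.\tag{18}$$

**Information bound.** Fix $(g,s,j)$ and all other labels. Let $\mathbb P_a$ be the law of the experiment when $a^*_{gsj}=a$. Let $N_{gis}$ count the samples drawn at $s$ from class $(g,i)$. By Pinsker's inequality,
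$$\frac1A\sum_a\mathbb P_a(\hat a=a)\le\frac1A+\frac1A\sum_a\sqrt{\tfrac12\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)}.$$
By the chain rule and (16),
$$\sum_a\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)\le\sum_i\mathbb E_\varnothing[N_{gis}]\,\frac{\varepsilon'^2}{32T^2w_{ij}}.$$

The label $\varnothing$ has prior probability $1/2$. Averaged over the other labels, $\mathbb E_\varnothing N_{gis}$ is therefore at most twice the expectation of $N_{gis}$ under the full prior. These expectations sum to at most $N$. Moreover, (17) and $M^2\le T$ give
$$\sum_j\frac1{w_{ij}}\le8(T+16M^2\ell)\le136\,T\ell.$$
In words, a sample tells only $O(\ell)$ times more about all $M$ types together than about its own type.

Average over $(g,s,j)$ and the other labels. Jensen's inequality and (18) give
$$0.7\le\frac12+\sqrt{\frac{9N\varepsilon'^2\ell}{2AGS_0MT}}.$$
Since $GM\ge\frac14\min\{K,G\sqrt T\}$ and $G\ge p/8$, part (a) follows. ∎

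### F.2 Proof of part (b)

**Environments.** Take two holding states $+$ and $-$, with rewards $1$ and $0$. All other states have reward $1/2$. Among them, form the largest complete binary tree that fits, and let the unused states lead to its root. The tree has depth at most $\tau$. It has $X\ge SA/4\ge10$ leaf-action pairs.

From every tree or holding state, the chain resets to the root with probability $1/\tau$, so Assumption 1 holds. Without a reset, holding states stay put, and at internal nodes action $1$ leads left while the others lead right.

An agent may have one *special* leaf-action pair. Let $\varepsilon'=32\varepsilon\le1/2$. From a leaf-action pair $x$, the agent enters $\pm$ with probability
$$\frac{1\pm\varepsilon'\mathbf 1\{x\text{ is special}\}}{2\tau},$$
and stays at the leaf with probability $1-2/\tau$.

A policy selects one leaf-action pair. If that pair is not special, the policy earns $1/2$. If it is special, renewal at resets shows that the policy earns at least
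$$\frac12+\Big(1-\frac1\tau\Big)^\tau\frac{\varepsilon'}4\ge\frac12+2\varepsilon.$$
So an agent with a special pair must select it to be $\varepsilon$-optimal.

**Hidden clusters.** Let
$$b=\max\Big\{1,\Big\lceil\frac{4\beta K}{p-1}\Big\rceil\Big\},\qquad r=\max\Big\{1,\Big\lceil\frac{4\beta K}b\Big\rceil\Big\}\le p-1.$$
Then $b\le K/2$, $(r-1)b\le K/2$ and $rb\ge4\beta K$. Choose $r$ disjoint clusters of $b$ agents uniformly at random. Give each cluster an independent uniform special pair, and give the remaining agents none. There are at most $p$ distinct kernels, so (1) holds.

By correctness and the symmetry between clusters, a uniform member of the first cluster selects its special pair with probability at least $1-\delta-1/4\ge0.7$.

Compare with the experiment in which the first cluster's perturbation is removed. Given the other clusters and their pairs, the data are then independent of the first cluster and its pair. The success probability is $1/X\le0.1$. The expected number of samples drawn from that cluster at that pair is at most $2bN/(KX)$. By (16), each contributes at most $\varepsilon'^2/\tau$ to the KL divergence. Pinsker's inequality gives
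$$0.7\le0.1+\sqrt{\frac{bN\varepsilon'^2}{KX\tau}}.$$
Since $b\le1+4\beta K/(p-1)$, part (b) follows. ∎

## G Proof of Proposition 1

Index the agents by $\theta\in\{0,1\}^q$, and use a single action. The states are an absorbing sink and the triples $(z,l,b)\in\{0,1\}^q\times\{0,\dots,q\}\times\{0,1\}$. For $l<q$, agent $\theta$ moves from $(z,l,b)$ to $(z,l+1,b\oplus z_{l+1}\theta_{l+1})$. At $(z,q,b)$ it receives reward $b$ and moves to the sink. All other rewards are zero.

The transition probabilities are affine in $\theta$, and absorption takes at most $q+1$ steps. So we may take $p=\tau=q+1$. The average reward is zero, and the value of agent $\theta$ at $(z,0,0)$ is $\langle z,\theta\rangle\bmod2$.

Suppose that an $r$-dimensional space approximates all value functions within $1/4$. Then the Hadamard matrix $\big((-1)^{\langle z,\theta\rangle}\big)_{z,\theta}$ is entrywise within $1/2$ of a matrix of rank at most $r+1$. All singular values of the Hadamard matrix equal $\sqrt K$. The Eckart–Young theorem gives $K(K-r-1)\le K^2/4$, so $r\ge3K/4-1$. ∎
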